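\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,booktabs,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mmse}{\mathsf{mmse}}
\DeclareMathOperator{\mse}{\mathsf{mse}}

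\title{Black-Box Priors Whose Query Exponent\\ Is the Barrier of the Potential Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential function of Reeves combines a prior and a channel through their mutual information functions under additive Gaussian noise. Its global minimizer predicts the minimum mean-squared error (MMSE), while message passing can stop at another stationary point. We ask what it costs to move beyond that point. Take the limiting mutual information function of any unit-power prior, and any channel for which, under Gaussian input, the information and MMSE converge and the information densities concentrate. We construct a random Gaussian mixture with the prescribed function for which the question has an exact answer in an oracle model. An algorithm knows the channel and has unlimited computation. It learns about the prior by evaluating its generator, or by drawing exact posterior samples under white Gaussian noise at inputs of subexponential bit length.

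With $e^{bN+o(N)}$ calls in dimension $N$, the optimal mean-squared error is the minimizer of the potential over the region that can be reached without climbing by more than $b$, whenever that minimizer is unique. Thus subexponentially many calls do not improve on the first strict local minimum, and the exponent needed to reach a lower minimum is the height of the barrier in between. The key step shows that the denoiser cannot see across a barrier. It rests on Costa's concavity of entropy power.
\end{abstract}

\section{Introduction}

Many high-dimensional inference problems have the form
\begin{align}
\bX\sim P(\bx),\qquad \bY\mid\bX\sim P(\by\mid\bx),
\end{align}
where $\bX\in\mathbb{R}^N$ and the channel is built from known matrices and simple nonlinearities. Reeves~\cite{reeves} proposed to summarize each component of such a model by the Legendre transform of its mutual information under additive Gaussian noise. The sum of these terms is a potential function $\cF(u)$, whose argument is a mean-squared error. A distinctive feature of this construction is that the components need not be separable. Every prior and every channel has a transform.

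Two features of the potential have an accepted meaning. Its minimum predicts the mutual information and the MMSE, as has been proved, for example, for IID priors and Gaussian matrices~\cite{rp,barbier}. Its stationary points describe the fixed points of approximate message passing (AMP) and vector AMP~\cite{amp,vamp}. When message passing stops at a minimum that is only local, the problem is believed to be hard~\cite{zk}. This belief is supported by lower bounds for restricted algorithms, including first-order methods~\cite{cmw} and low-degree polynomials~\cite{fjsw}. Free-energy barriers also give lower bounds on the hitting times of local Markov chains~\cite{fp}.

For a general prior, the algorithmic counterpart of the Gaussian noise transform is a denoiser. Denoising-based message passing~\cite{damp,plugin} and diffusion methods use the prior only through this interface. Gupta et al.~\cite{gupta} showed that, if one-way functions exist, accurate denoisers do not make posterior sampling tractable for a specially designed prior and measurement. Bruna and Han~\cite{bruna} drew a similar conclusion from the hardness of Ising models. Xun and Price~\cite{xun} proved polynomial query lower bounds for sampling from the prior itself with approximate denoisers. These results do not say which error is attainable, at a given cost, in a model with a given potential.

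\subsection{Contributions}

We answer this question for an explicit family of priors that realizes every mutual information function.
\begin{itemize}
\item We prove an unconditional lower bound on the error of any algorithm that makes $e^{bN}$ calls to the generator and to an exact sampling denoiser. Calls are adaptive, may use any noise level, and may lie far from typical data. The only restriction is that each has at most $e^{\sqrt N}$ bits.
\item We give a matching algorithm, which uses generator calls only. The two bounds determine the tradeoff between the query exponent and the error, apart from ties between minima. To our knowledge, the barrier of this potential has not previously been identified as an exact query exponent.
\item We show that the formulas of~\cite{reeves} for mutual information and MMSE are exact for these priors. The gaps we find are therefore gaps between computation and information.
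\end{itemize}
The channel must satisfy a convergence and concentration condition (Assumption~\ref{as:channel}), which holds for the linear models of~\cite{reeves}. The prior is random, and errors are averaged over it. It can be given the same potential as a binary or sparse IID prior, but we make no hardness claim for the IID prior itself.

Several ingredients are classical. The prior is a Gaussian superposition code~\cite{cover}, and the MMSE of such hierarchical codes was studied by Merhav, Guo, and Shamai~\cite{mgs}. The algorithm is a form of sequential decoding~\cite{fano}. Counting plausible paths to bound the work of a sequential decoder goes back to Jacobs and Berlekamp~\cite{jb}. The closest oracle results we know are those of Addario-Berry and Maillard~\cite{abm} and Ho~\cite{ho}. They locate hardness thresholds in the continuous random energy model, where a query reveals one node and a concavity condition also plays a central role. We also use the size-biasing idea of Lyons, Pemantle, and Peres~\cite{lpp}.

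The new difficulty is that denoising is not a local operation. A single call weighs every leaf of an exponentially large tree, and can decode the code in white noise.

\subsection{Overview of main results}

Let $\bar u$ be the MMSE of the channel under a standard Gaussian prior. Start at $\bar u$ and move toward smaller errors. Let $\Delta(u)$ be the largest climb of $\cF$ encountered on the way to $u$. For our priors, and assuming in each case that the minimizer is unique, the potential has the following properties.
\begin{itemize}
\item \textit{Fundamental limits:} The mutual information is $\min\cF$, and the MMSE is the minimizer.
\item \textit{Query--error tradeoff:} The optimal error with $e^{bN+o(N)}$ calls is the minimizer of $\cF$ on $\{u:\Delta(u)\le b\}$.
\item \textit{Algorithmic fixed points:} With $e^{o(N)}$ calls, the optimal error is the point where descent on $\cF$ stops. The limit that~\cite{reeves} associates with message passing is thus a limit for all algorithms in this model.
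\end{itemize}
Table~\ref{tab} places these results in context.

\begin{table}[h]
\centering
\caption{\label{tab}Lower bounds related to the hard phase.}
\begin{tabular}{lll}
\toprule
& Algorithms & Conclusion\\
\midrule
\cite{cmw,fjsw} & First-order methods, low-degree polynomials & AMP is optimal in the class\\
\cite{fp} & Local Markov chains & Lower bound on hitting times\\
\cite{gupta} & Polynomial time, assuming one-way functions & A hard posterior sampling problem exists\\
\cite{abm,ho} & Node queries in a random energy model & Threshold for exponential cost\\
\textbf{This paper} & Generator and denoiser calls to a random prior & \textbf{Exact exponent for a prescribed potential}\\
\bottomrule
\end{tabular}
\end{table}

\section{Gaussian Noise Transforms}

\subsection{Mutual information functions}

Logarithms are natural, and $\bW$ always denotes an independent standard Gaussian vector. Following~\cite{reeves}, put $\widetilde\bX(s)=\sqrt s\,\bX+\bW$ and
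\begin{align*}
I_{\bX}(s)=\tfrac1N I(\bX;\widetilde\bX(s)),\qquad
I_{\bX\triangle\bY}(s)=\tfrac1N I(\bX;\bY,\widetilde\bX(s)),\qquad
M_{\bX\mid\bY}(s)=\tfrac1N\mmse(\bX\mid\bY,\widetilde\bX(s)).
\end{align*}
We use two known facts about vectors with finite second moment. The I-MMSE relationship~\cite{gsv} says that $I_{\bX\triangle\bY}$, when finite, is concave with derivative $\frac12M_{\bX\mid\bY}$. Costa's theorem~\cite{costa} says that $t\mapsto\exp(\frac2N h(\bX+\sqrt t\,\bW))$ is concave, where $h$ is differential entropy. This function equals $2\pi e\,t\,e^{2I_{\bX}(1/t)}$. Since $f(t)\mapsto sf(1/s)$ preserves concavity, $e^{2I_{\bX}(s)}$ is concave. Hence every pointwise limit of functions $I_{\bX}$ with $\E\|\bX\|^2\le N$ satisfies the following assumption.

\begin{assumption}[Prior transform]\label{as:prior}
The function $I$ is nondecreasing on $[0,\infty)$, satisfies $0\le I(s)\le\frac12\log(1+s)$, and $e^{2I}$ is concave.
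\end{assumption}

A channel is described by its behavior under Gaussian input. Any known random matrices are included in its output.

\begin{assumption}[Channel]\label{as:channel}
Let $\bY$ be the output for the input $\bZ\sim\normal(0,\mathrm{I}_N)$. Then $I(\bZ;\bY)<\infty$, and as $N\to\infty$:
\begin{enumerate}[(i)]
\item $I_{\bZ\triangle\bY}(r)$ has a finite limit $L(r)$ for each $r\ge0$, and $M_{\bZ\mid\bY}(0)$ has a limit $\bar u$;
\item for each $r>0$, the information density between $\widetilde\bZ(r)$ and $\bY$ differs from its mean by $o(N)$ in $L^1$.
\end{enumerate}
\end{assumption}

The function $L$ is concave, nondecreasing, and $(\bar u/2)$-Lipschitz. It is unbounded, because $L(r)\ge\frac12\log(1+r)$. Its supergradients are therefore positive, and $0<\bar u\le1$.

\subsection{Legendre transforms and the potential}

Write $f^*(u)=\sup_{s\ge0}\,(f(s)-su/2)$ and $\gamma(u)=\frac12(u-1-\log u)$. On $(0,1]$, the function $\gamma$ is the transform of the standard Gaussian prior. The potential of~\cite{reeves}, with everything after the prior regarded as one channel, is
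\begin{align}
\cF(u)=I^*(u)+\Phi(u),\qquad \Phi(u)=L^*(u)-\gamma(u),\qquad 0<u\le1 .
\end{align}

\subsection{A second parametrization}

Our proofs use a residual variance $d\in(0,1]$ in place of $u$. With $r=r(d)=1/d-1$, define
\begin{align*}
R(d)=\sup_{s\ge0}\big(I(s)-\tfrac12\log(1+sd)\big),\qquad
K_s(d)=L(r+s)-\tfrac12\log(1+r),
\end{align*}
and put $K=K_0$, $V=R+K$, and $\theta=e^{-2R}$. Thus $K(d)$ is the limit of $\frac1NI(\bZ;\bY\mid\widetilde\bZ(r))$. It is nonnegative, nondecreasing, and continuous.

The elementary identities
\begin{align}\label{eq:identities}
\tfrac12\log(1+sd)=\min_{u>0}\big(su/2+\gamma(u/d)\big),\qquad
\gamma(u)+ru/2-\tfrac12\log(1+r)=\gamma(u/d),
\end{align}
where the minimum is attained at $u=d/(1+sd)$, give
\begin{align}\label{eq:dual}
R(d)=\sup_{0<u\le1}\big(I^*(u)-\gamma(u/d)\big),\qquad
\Phi(u)=\sup_{0<d\le1}\big(K(d)-\gamma(u/d)\big).
\end{align}
The second formula shows that $K(u)\le\Phi(u)\le K(1)$ and that $\Phi(0+)=K(0+)$. Since $I^*$ is monotone, $\cF$ extends to a continuous function from $[0,1]$ to $[0,\infty]$.

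Call $(u,d)\in(0,1]^2$ a \emph{prior pair} if it attains the first supremum in \eqref{eq:dual}, and a \emph{channel pair} if it attains the second.

\begin{lemma}\label{lem:pairs}
Under Assumptions \ref{as:prior} and \ref{as:channel}:
\begin{enumerate}[(i)]
\item The function $\theta$ is concave, nondecreasing, and continuous, with $d\le\theta(d)\le1$. Every $u\in(0,1]$ belongs to a prior pair, and $I(s)=\inf_d\,(R(d)+\frac12\log(1+sd))$.
\item The point $(u,d)$ is a channel pair if and only if $u/2$ is a supergradient of $L$ at $r(d)$. Every $u\in(0,1]$ belongs to a channel pair, and every $d$ belongs to one with $u\le\bar u$. For two channel pairs, $d<d'$ implies $u\le u'$.
\item Prior pairs satisfy $V(d)\le\cF(u)$, and channel pairs satisfy $\cF(u)\le V(d)$. Hence $\inf V=\min_{[0,\bar u]}\cF$.
\item If $(u,d)$ is a prior pair and $(u',d')$ is a channel pair, then
\[
\max\{\cF(u')-\cF(u),\;V(d)-V(d')\}\le\tfrac12(u'-u)(1/d-1/d').
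\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The properties of $\theta$ follow from $\theta(d)=\inf_s(1+sd)e^{-2I(s)}$ and $1\le e^{2I(s)}\le1+s$.

Let $s_0$ attain the supremum in $I^*(u)$. The concave function $e^{2I(s)}$ lies below $e^{2I(s_0)+u(s-s_0)}$ and touches it at $s_0$. It therefore lies below the tangent there:
\[
e^{2I(s)}\le e^{2I(s_0)}\big(1+u(s-s_0)\big).
\]
Taking $s=0$ gives $(1+s_0)(1-us_0)\ge1$. So $d=u/(1-us_0)$ lies in $(0,1]$, also when $s_0=0$. The tangent equals $e^{2I(s_0)}(1+sd)/(1+s_0d)$, so $s_0$ attains the supremum in $R(d)$. Since $u=d/(1+s_0d)$, the first identity in \eqref{eq:identities} shows that $(u,d)$ is a prior pair. Thus $I^*(u)=\min_d(R(d)+\gamma(u/d))$. Finally, $I$ is concave with slopes in $[0,\frac12]$, so $I(s)=\inf_{0<u\le1}(I^*(u)+su/2)$. Minimizing over $u$ first gives the stated formula.

(ii) By \eqref{eq:identities}, $(u,d)$ is a channel pair exactly when $r(d)$ attains the supremum in $L^*(u)$. That supremum is attained because $L(r)\le K(1)+\frac12\log(1+r)$. The other claims follow from concavity of $L$, using its right derivative $L'_+$.

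(iii) For a prior pair, $\cF(u)=R(d)+\gamma(u/d)+\Phi(u)\ge V(d)$. For a channel pair, the same middle expression equals $V(d)$ and is at least $\cF(u)$.

(iv) By \eqref{eq:dual}, each of the two differences is at most $\gamma(u'/d)-\gamma(u/d)+\gamma(u/d')-\gamma(u'/d')$. The logarithms cancel.
\end{proof}

\subsection{Examples of channels}

\begin{example}[Linear model]\label{ex:linear}
Let $\bY=(\bA,\bA\bX+\bW)$ with $\bA$ independent of $\bX$. As in~\cite{reeves}, suppose that $\E\lambda_{\max}^2(\bA^T\bA)$ is bounded and that the spectral distribution of $\bA^T\bA$ converges almost surely to a compactly supported law $\nu$. Given $\bA$, the information density in Assumption~\ref{as:channel} is a sum of $N$ independent terms. The term for the eigenvalue $\lambda$ has mean $\frac12\log\frac{1+\lambda}{1+d\lambda}$ and variance at most one. So the assumption holds, with
\[
K(d)=\frac12\int\log(1+d\lambda)\,\nu(\mathrm d\lambda),\qquad \bar u=\int\frac{\nu(\mathrm d\lambda)}{1+\lambda}.
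\]
We have $2\Phi'(u)=1/u-1/d$ at $u=\int\frac{d}{1+d\lambda}\,\nu(\mathrm d\lambda)$. Hence $\Phi$ is the integrated R-transform of $\nu$ on $[0,\bar u]$, as in~\cite{reeves}.
\end{example}

\begin{example}[Rotation and a nonlinearity]
Apply a known orthogonal matrix to $\bX$, and pass each coordinate through a fixed scalar channel that has finite mutual information under Gaussian input. The information density is a sum of IID integrable terms, so Assumption~\ref{as:channel} holds.
\end{example}

\section{Inference with a Black-Box Prior}

\subsection{Problem formulation}

Fix $k\ge2$. Put $d_t=1-t/k$, and write $R_t=R(d_t)$ and $V_t=V(d_t)$ for $t<k$. Consider a rooted tree of depth $k-1$ in which each node of depth $t-1$ has
\[
n_t=\big\lceil e^{N(R_t-R_{t-1})}\big\rceil
\]
children. Attach an independent $\normal(0,\mathrm I_N/k)$ vector to each edge, and call this collection $T$. Let $\bc_v$ be the sum of the vectors on the path from the root to $v$. The prior $P_T$ is the uniform mixture of $\normal(\bc_v,\mathrm I_N/k)$ over the leaves $v$.

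We draw $\bX\sim P_T$ and pass it through the channel. A randomized algorithm knows $I$, $k$, and the channel, and it receives $\bY$. It has access to $T$ through two kinds of calls.
\begin{itemize}
\item \textit{Generator call:} It names a node $v$ and receives $\bc_v$.
\item \textit{Denoiser call:} It names $\by\in\mathbb Q^N$ and a rational $\eta>0$, using at most $e^{\sqrt N}$ bits. It receives a fresh sample from the exact conditional law of $\bX'\sim P_T$ given $\bX'+\sqrt\eta\,\bW=\by$.
\end{itemize}
The second call is the restricted Gaussian oracle of~\cite{lst}. It selects a leaf $v$ with probability proportional to the weight
\begin{align}\label{eq:weight}
\exp\Big(-\frac{\|\bc_v-\by\|^2}{2(\eta+1/k)}\Big),
\end{align}
and returns a Gaussian vector whose law depends only on $(\bc_v,\by,\eta)$. Averaging repeated calls gives the posterior mean to any accuracy $e^{-o(N)}$ without changing the query exponent.

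Let $\mse_{N,k}(b)$ be the infimum of $\frac1N\E\|\bX-\widehat\bX\|^2$ over algorithms that make at most $e^{bN}$ calls. The expectation includes $T$. Other computation is free.

\subsection{Barriers}

\begin{definition}
For $u\in(0,\bar u]$ and $b\ge0$, let
\[
\Delta(u)=\max_{u\le u'\le u''\le\bar u}\big(\cF(u')-\cF(u'')\big),\qquad
a_b=\inf\{u\in(0,\bar u]:\Delta(u)\le b\}.
\]
Let $u_b^-$ and $u_b^+$ be the smallest and largest minimizers of $\cF$ on $[a_b,\bar u]$. Let $u^-$ and $u^+$ be its smallest and largest minimizers on $[0,\bar u]$.
\end{definition}

\subsection{Results}

Under Assumptions \ref{as:prior} and \ref{as:channel}, there is a sequence $k=k_N\to\infty$, depending on $I$ and on the channel, for which both of the following theorems hold. Write $\mse_N=\mse_{N,k_N}$, and let $I_T(s)$ be the mutual information function of $P_T$.

\begin{theorem}[Fundamental limits]\label{thm:info}
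For each $s\ge0$, $\E|I_T(s)-I(s)|\to0$. Moreover,
\[
\frac1NI(\bX;\bY\mid T)\to\min_{[0,\bar u]}\cF,
\]
and every limit point of $\frac1N\mmse(\bX\mid\bY,T)$ lies in $[u^-,u^+]$.
\end{theorem}

\begin{theorem}[Query--error tradeoff]\label{thm:main}
For every $b\ge0$,
\[
u_b^-\;\le\;\lim_{\eps\downarrow0}\liminf_{N\to\infty}\mse_N(b+\eps)\;\le\;\lim_{\eps\downarrow0}\limsup_{N\to\infty}\mse_N(b+\eps)\;\le\;u_b^+ .
\]
The upper bound is attained with generator calls only.
\end{theorem}

Suppose that $\cF$ is increasing on $[u_0,\bar u]$ and has a strict local minimum at $u_0$. Then $u_0^\pm=u_0$, so no algorithm making $e^{o(N)}$ calls has limiting error below $u_0$. In the linear model, the stationary points of $\cF$ are the state evolution fixed points of vector AMP~\cite{reeves,vamp}. When the largest of them is such a minimum, it bounds every subexponential algorithm, however that algorithm uses the matrix.

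\begin{example}[A capacity-achieving transform]
Let $I(s)=\frac12\log(1+\min\{s,2\})$, the function of a capacity-achieving code of rate $\frac12\log3$. Take the linear model with $\nu=\frac12\delta_0+\frac12\delta_{15}$, so that $\bar u=17/32$. With $d$ as in Example~\ref{ex:linear},
\[
2\cF'(u)=\frac{15}{2+15d}-\min\Big\{2,\frac1u-1\Big\}.
\]
As $u$ decreases from $\bar u$, the potential rises from $\log2$ to its maximum at $u=11/52$, where $d=11/30$. It then falls to $\cF(0)=\frac12\log3$. The barrier is
\[
b^*=\tfrac14\log\tfrac{2025}{1664}\approx0.049 .
\]
The optimal error tends to $17/32$ for every $b<b^*$, and to zero for every $b>b^*$. Below $b^*$, exponentially many calls give no advantage over linear estimation.
\end{example}

\section{Proofs}

Until Section~\ref{sec:finish}, $k$ is fixed and $N\to\infty$. The number of nodes of depth $t$ is
\[
m_t=n_1\cdots n_t=e^{NR_t+O(1)}=\theta(d_t)^{-N/2}e^{O(1)} .
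\]
Let $v_0,\dots,v_{k-1}$ be the path that generates $\bX$, which we call the \emph{true path}. Write $\bX=\bxi_1+\dots+\bxi_k$, where $\bxi_1,\dots,\bxi_{k-1}$ are its edge vectors and $\bxi_k$ is the noise added at the leaf. Put $\bC_t=\bxi_1+\dots+\bxi_t$. After averaging over $T$, the $\bxi_t$ are IID $\normal(0,\mathrm I_N/k)$. So $\bX$ is standard Gaussian, and for $t<k$ the vector $\bC_t$ is equivalent to an observation $\widetilde\bX(r(d_t))$. Given the true path, the edges off that path are independent of $(\bxi_1,\dots,\bxi_k,\bY)$.

Let $\ell_k(\bx)$ be the density of the channel with input $\bx$ relative to the marginal law of $\bY$, evaluated at $\bY$. Put $\ell_t(\bc)=\E_{\bW}\,\ell_k(\bc+\sqrt{d_t}\,\bW)$. This is the density of $\bY$ given $\bC_t=\bc$, and $\ell_t(\bc)$ is the mean of $\ell_{t+1}$ over one further increment. By Assumption~\ref{as:channel}, for $t<k$,
\begin{align}\label{eq:typical}
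\tfrac1N\log\ell_t(\bC_t)\to\kappa_t:=K(1)-K(d_t)\quad\text{in }L^1 .
\end{align}
Note that $V_t-V_p=(R_t-R_p)-(\kappa_t-\kappa_p)$.

Projecting an estimate onto the ball of radius $2\sqrt N$ increases its normalized error by at most $o(1)$. We assume that all estimates are projected. Changing an estimate on an event of probability $o(1)$ then changes its normalized error by $o(1)$.

\subsection{Information in a truncated tree}

Let $T_j$ denote the edge vectors down to depth $j$.

\begin{lemma}\label{lem:info}
For $j\le k-1$ and $s\ge0$,
\[
\tfrac1NI(\bX;\bY,\widetilde\bX(s)\mid T_j)\to\min_{t\le j}\big(R_t+K_s(d_t)\big).
\]
Consequently, for $s>0$,
\begin{align}\label{eq:mmse}
\liminf_N\tfrac1N\mmse(\bX\mid\bY,T_j)\ge\frac2s\Big[\min_{t\le j}\big(R_t+K_s(d_t)\big)-\min_{t\le j}V_t\Big].
\end{align}
\end{lemma}

\begin{proof}
Put $\bO=(\bY,\widetilde\bX(s))$. It depends on the tree and the path only through $\bX$. For $t\le j$, the pair $(T_j,v_t)$ determines $\bC_t$, so
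\[
I(\bX;\bO\mid T_j)\le\log m_t+I(\bX;\bO\mid T_j,v_t)\le\log m_t+I(\bX;\bO\mid\bC_t).
\]
This gives the upper bound.

For the lower bound, let $\imath$ denote information density. Then
\[
\imath_t:=\imath(\bC_t;\bO)=\imath(\bC_t;\widetilde\bX(s))+\imath(\bC_t,\widetilde\bX(s);\bY)-\imath(\widetilde\bX(s);\bY).
\]
The first term is a sum of IID integrable variables. Assumption~\ref{as:channel} covers the other two, because $(\bC_t,\widetilde\bX(s))$ has a sufficient statistic for $\bX$ of the form $\widetilde\bX(r(d_t)+s)$. Hence $\imath_t/N\to K_s(1)-K_s(d_t)$ in $L^1$.

The density of $\bO$ given $T_j$, relative to its marginal law, is an average over the $m_j$ nodes of depth $j$. Condition on the true path, its increments, and $\bO$. At most $m_j/m_t$ of these nodes have $v_t$ as their last common ancestor with $v_j$, and each contributes a term of conditional mean $e^{\imath_t}$. By Jensen's inequality,
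\[
I(T_j;\bO)\le\E\log\sum_{t\le j}\frac{e^{\imath_t}}{m_t}\le N\max_{t\le j}\big(K_s(1)-K_s(d_t)-R_t\big)+o(N).
\]
Now use $I(\bX;\bO\mid T_j)=I(\bX;\bO)-I(T_j;\bO)$. Finally, \eqref{eq:mmse} follows from $I(\bX;\widetilde\bX(s)\mid\bY,T_j)\le\frac s2\mmse(\bX\mid\bY,T_j)$.
\end{proof}

\subsection{Crossing a barrier}

\begin{proposition}\label{prop:upper}
Let $l\le k-1$. Suppose that $V_t-V_p\le b$ for all $p\le t\le l$, and that $V_l<V_p$ for all $p<l$. If $b'>b$ and $b'>b+R_t-R_{t-1}$ for $1\le t\le l$, then
\[
\limsup_N\mse_{N,k}(b')\le\max\{u\in[0,\bar u]:\cF(u)\le V_l\},
\]
and generator calls suffice.
\end{proposition}

\begin{proof}
Fix a small $\delta>0$. Call a node $v$ of depth $t$ \emph{plausible} if $\ell_t(\bc_v)\ge e^{N(\kappa_t-\delta)}$. Starting at the root, evaluate all children of each plausible node found, down to depth $l$. Abort if the budget runs out.

By \eqref{eq:typical}, with probability $1-o(1)$ we have $|\frac1N\log\ell_t(\bC_t)-\kappa_t|\le\delta$ for all $t\le l$. In that case the true path is plausible. Condition on such a path and on $\bY$. By Markov's inequality, the expected number of plausible nodes of depth $t$ that leave the true path at $v_p$ is at most
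\[
(m_t/m_p)\,\ell_p(\bC_p)\,e^{-N(\kappa_t-\delta)}\le e^{N(V_t-V_p+2\delta)+O(1)} .
\]
So, with probability $1-o(1)$, each depth has at most $e^{N(b+3\delta)}$ plausible nodes, and $v_l$ is the only one of depth $l$. For small $\delta$ the search stays within budget and finds $\bC_l$.

Return $\E[\bX\mid\bC_l,\bY]$, evaluated at the vector found. The normalized error is at most $M_{\bZ\mid\bY}(r(d_l))+o(1)$. By the I-MMSE relationship, any limit point $u$ of this quantity is at most $\bar u$, and $u/2$ is a supergradient of $L$ at $r(d_l)$. Lemma~\ref{lem:pairs} gives $\cF(u)\le V_l$.
\end{proof}

\subsection{The reach of one denoiser call}

Fix $1\le j\le k-1$. Let $T'$ be obtained from $T$ by replacing all edge vectors below $v_j$ with fresh ones. Our aim is to show that an algorithm behaves in the same way on $T$ and $T'$.

A call \emph{touches} a node $v$ if the node it names, or the leaf it selects, is $v$ or a descendant of $v$. Let $\pi_q(T,v)$ be the probability that the call $q$ touches $v$ in $T$. Let $\cG$ be the $\sigma$-field generated by $T'$, the true path, $\bxi_1,\dots,\bxi_k$, and $\bY$. It leaves random only the off-path edges of $T$ below $v_j$. Put $H=\lceil e^{2\sqrt N}\rceil$. For large $N$ there are at most $2^{H/2}$ possible denoiser calls.

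For a denoiser call $q=(\by,\eta)$ and $p\le j$, let $\be$ be the unit vector in the direction of $\by-\bC_p$, or a fixed unit vector if this difference is zero. For $S\subseteq\{p+1,\dots,k-1\}$, let $x_S$ be the squared length of the projection of $\be$ onto $\operatorname{span}\{\bxi_t:t\in S\}$. For $0<\delta<1/2$, define
\begin{align}\label{eq:g}
g_{q,p}=e^{4k\delta N}\,\frac{m_p}{m_j}\sum_{|S|=j-p}(1+\delta-x_S)^{-N/2}.
\end{align}
This is a function of $q$ and the increments $\bxi_t$ alone.

\begin{lemma}\label{lem:reach}
With probability $1-o(1)$, the bound $\E[\pi_q(T,v_j)\mid\cG]\le g_{q,p}$ holds simultaneously for all denoiser calls $q$ and all $p\le j$.
\end{lemma}

The denoiser responds to the whole true path. The point of the lemma is that each term of \eqref{eq:g} involves only $j$ of its increments.

\begin{proof}
Since $g_{q,j}\ge1$, we may take $p<j$.

\textit{Step 1: competition along the true path.}
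Fix $q$, and condition on the true path and its increments. Let $\Lambda(v)$ be the total weight \eqref{eq:weight} of the leaves at or below $v$. For $j\le l\le k-1$, let $\Lambda_l$ be the weight of the leaves whose last common ancestor with $v_{k-1}$ is $v_l$. Then
\[
\pi_q(T,v_j)=\sum_{l=j}^{k-1}\Lambda_l/\Lambda(v_0).
\]

The weights depend only on distances to $\by$. If a node is at distance $\rho$ from $\by$, a fresh child is at distance $\Gamma(\rho,U)$, where $U$ is uniform on $(0,1)$ and $\Gamma(\rho,\cdot)$ is the quantile function of a scaled noncentral chi distribution. The function $\Gamma$ is nondecreasing in both arguments. Label each edge by its quantile. The off-path labels are IID uniform, and the true edge at depth $t$ has label
\[
U_t=\mathbb P_{\bW}\big(\|\bC_{t-1}+\bW/\sqrt k-\by\|\le\|\bC_t-\by\|\big).
\]

Fix $l$, and put $n_t'=\lceil n_t/H\rceil$. For $p<t\le l$, choose $H$ disjoint groups of $n'_t-1$ siblings of $v_t$. For $h=1,\dots,H$, form a subtree running from $v_p$ to depth $l$ as follows. At $v_{t-1}$, keep $v_t$ and the $h$-th group. At any other retained node of depth $t-1$, keep the first $n'_t$ children.

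Let $\Lambda^+\ge\Lambda_l$ be the weight below $v_l$ after the true edge out of $v_l$, and everything under it, has been replaced by a fresh copy. If $v_l$ is a leaf, let $\Lambda^+=\Lambda_l$. Then
\[
\frac{\Lambda_l}{\Lambda(v_0)}\le f_h:=\frac{\Lambda^+}{\Lambda^++\sum_v\Lambda(v)},
\]
where the sum runs over the depth-$l$ nodes $v\ne v_l$ of the $h$-th subtree.

Call a depth-$l$ node of that subtree \emph{good} if, for each $p<t\le l$, its ancestral edge at depth $t$ has label at most $U_t$. Let $J\ge1$ be the number of good nodes, including $v_l$. Each good node is at least as close to $\by$ as $v_l$ is. Moving it to the distance of $v_l$, while keeping the labels below it, can only decrease its weight. After this move, the $J$ weights, with $\Lambda^+$ for $v_l$, are IID given the labels down to depth $l$. Hence $\E f_h\le\E[1/J]$.

Consider independent percolation on the subtree, with edges at depth $t$ open with probability $U_t$. Let $J'$ count the open paths to depth $l$. Then $J$ has the law of $J'$ conditioned on one given path being open. Summing $\bm 1\{\text{the path is open}\}/J'$ over all paths and using symmetry gives
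\[
\E[1/J]\prod_{t=p+1}^l n'_tU_t=\mathbb P(J'\ge1)\le1 .
\]

Given the true path and its increments, the variables $\E[f_h\mid\cG]$ are independent. Indeed, they are functions of disjoint sets of off-path edges, because the shared edges below $v_l$ have been integrated out. By Markov's inequality, all $H$ of them exceed $2/\prod_t n'_tU_t$ with probability at most $2^{-H}$. A union bound over $q,p,l$ shows that, with probability $1-o(1)$, for all $q$ and $p$,
\begin{align}\label{eq:step1}
\E[\pi_q(T,v_j)\mid\cG]\le2H^k\sum_{l=j}^{k-1}\min\Big\{1,\frac{m_p/m_l}{\prod_{t=p+1}^lU_t}\Big\}.
\end{align}

\textit{Step 2: a lower bound on the quantiles.}
With probability $1-o(1)$, all eigenvalues of the Gram matrix of $\bxi_1,\dots,\bxi_k$ lie between $(1-\delta)N/k$ and $(1+\delta)N/k$. Assume this from now on. All estimates below are uniform in $q$.

Write $\by-\bC_{t-1}=\alpha\bm f$, where $\bm f$ is a unit vector in $\operatorname{span}\{\be,\bxi_{p+1},\dots,\bxi_{t-1}\}$. Let $\mu=\langle\bxi_t,\bm f\rangle$ and $\rho_t=\|\bxi_t-\mu\bm f\|$. Choose $\sigma\in\{-1,1\}$ with $\sigma(\alpha-\mu)\ge0$, and consider the set
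\[
\{\mu\bm f+\bm z:\ \|\bm z\|\le\rho_t,\ \ 0\le\sigma\langle\bm z,\bm f\rangle\le1\}.
\]
Its points are at least as close to $\alpha\bm f$ as $\bxi_t$ is. Their squared norms are at most $\|\bxi_t\|^2+2|\mu|\le(1+\delta)N/k+O(\sqrt N)$. Its volume is at least a fraction $1/(2+2\rho_t)$ of the volume of a ball of radius $\rho_t$, which is $(2\pi e\rho_t^2/N)^{N/2}e^{o(N)}$. Integrating the $\normal(0,\mathrm I_N/k)$ density over this set gives
\[
U_t\ge e^{-\delta N/2-o(N)}\,(k\rho_t^2/N)^{N/2}.
\]
Now $\rho_t$ is at least the distance from $\bxi_t$ to $\operatorname{span}\{\be,\bxi_{p+1},\dots,\bxi_{t-1}\}$. So $\prod_{t=p+1}^l\rho_t^2$ is at least the Gram determinant of $\be,\bxi_{p+1},\dots,\bxi_l$. With $x=x_{\{p+1,\dots,l\}}$, that determinant is at least $(1-x)((1-\delta)N/k)^{l-p}$. For large $N$ we obtain
\begin{align}\label{eq:step2}
\prod_{t=p+1}^lU_t\ge e^{-2k\delta N}(1-x)^{N/2}.
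\end{align}

\textit{Step 3: concavity.}
Put $\lambda=(j-p)/(l-p)$ and $z=\theta(d_l)/\theta(d_p)$, so that $m_p/m_l=z^{N/2}e^{O(1)}$. For every set $S$, the Gram condition gives
\[
(1-\delta)x_S\le\frac kN\sum_{t\in S}\langle\be,\bxi_t\rangle^2\le(1+\delta)x_S .
\]
Let $S$ consist of the $j-p$ indices in $\{p+1,\dots,l\}$ with the largest values of $\langle\be,\bxi_t\rangle^2$. Then $x_S\ge\lambda x-2\delta$. Since $1-\lambda x=(1-\lambda)+\lambda(1-x)$,
\begin{align*}
(1+\delta-x_S)\min\Big\{1,\frac z{1-x}\Big\}
\le1-\lambda+\lambda z+3\delta
\le\frac{\theta(d_j)}{\theta(d_p)}+3\delta
\le e^{3k\delta}\,\frac{\theta(d_j)}{\theta(d_p)} .
\end{align*}
The second inequality is concavity of $\theta$ at $d_j=(1-\lambda)d_p+\lambda d_l$. The third uses $\theta(d_j)/\theta(d_p)\ge1/k$. Raise this bound to the power $N/2$ and combine it with \eqref{eq:step1} and \eqref{eq:step2}. The accumulated factor is $e^{3.5k\delta N+o(N)}$, which is at most $e^{4k\delta N}$ for large $N$.
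\end{proof}

\subsection{Adaptive calls}

\begin{proposition}\label{prop:lower}
If $i<j\le k-1$ and $0\le b<V_j-V_i$, then
\[
\mse_{N,k}(b)\ge\tfrac1N\mmse(\bX\mid\bY,T_j)-o(1).
\]
\end{proposition}

\begin{proof}
Run an algorithm on the same $\bY$, once with $T$ and once with $T'$. The edges of $T'$ below depth $j$ are independent of $(T_j,\bX,\bY)$. So the second run has error at least $\mmse(\bX\mid\bY,T_j)$. It suffices to couple the runs so that they agree with probability $1-o(1)$, uniformly over algorithms.

Conditional on not touching $v_j$, a call has the same answer distribution in both trees. While the runs agree, we can therefore couple the answers to a call $q$ so that they differ with probability at most $\pi_q(T,v_j)+\pi_q(T',v_j)$. Hence, for any event $\cE_1\in\cG$,
\begin{align}\label{eq:couple}
\mathbb P(\text{the runs differ})\le\mathbb P(\cE_1^c)+\sum_{n\le e^{bN}}\E\big[\bm1_{\cE_1}\big(\pi_{q_n}(T',v_j)+\pi_{q_n}(T,v_j)\big)\big].
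\end{align}
Here $q_n$ is the $n$-th call of the run on $T'$, padded with calls to the root if the run stops early. It is a function of $T'$, $\bY$, and independent randomness.

Fix a small $\delta>0$ and put $B=e^{N(\kappa_j-\kappa_i+\delta)}$. Let $\cE$ be the event that
\begin{align}\label{eq:E}
\ell_j\Big(\sum_{t\in S}\bxi_t\Big)\le B\,\ell_i(\bC_i)\qquad\text{for every }S\subseteq\{1,\dots,k\}\text{ with }|S|=j .
\end{align}
The channel sees only the sum of the increments, so $(\sum_{t\in S}\bxi_t,\bY)$ has the law of $(\bC_j,\bY)$. By \eqref{eq:typical}, $\mathbb P(\cE)\to1$. Let $\cE_1$ be the intersection of $\cE$ with the event of Lemma~\ref{lem:reach}.

Write $\E_0$ for expectation when $\bY$ has its marginal law and is independent of $T'$. In the rest of the proof, all node vectors are those of $T'$. For a node $o$ of depth $i$, let $D(o)$ be its set of descendants of depth $j$. Note that $\E_0\,\ell_i(\bc_o)=1$.

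\textit{Step 1: calls to $T'$.}
The node $v_j$ is uniform and independent of $T'$. Given both, $\bY$ has density $\ell_j(\bc_{v_j})$. A call touches at most one node of depth $j$. Using \eqref{eq:E} with $S=\{1,\dots,j\}$, we get
\begin{align}\label{eq:term1}
\E[\bm1_{\cE}\,\pi_{q_n}(T',v_j)]
\le\frac B{m_j}\,\E_0\sum_o\ell_i(\bc_o)\sum_{v\in D(o)}\pi_{q_n}(T',v)
\le\frac{Bm_i}{m_j}.
\end{align}
Generator calls touch the same nodes in $T$ and $T'$, so \eqref{eq:term1} also bounds their contribution in $T$.

\textit{Step 2: a fixed denoiser call to $T$.}
For a denoiser call $q$, let $g_q=\min_{i\le p\le j}g_{q,p}$. For a generator call, let $g_q=0$. By Lemma~\ref{lem:reach} and conditioning on $\cG$, it remains to bound $\E[\bm1_\cE\,g_{q_n}]$.

For a node $w$ of depth $p\in[i,j]$, define
\[
\psi_q(w)=\E_{\bxi_{p+1},\dots,\bxi_k}\big[\ell_k(\bxi_1+\dots+\bxi_k)\,\bm1_\cE\,g_q\big].
\]
Here $\bY$ is held fixed, $\bxi_1,\dots,\bxi_p$ are set to the edge vectors leading to $w$, and the other increments are integrated against their Gaussian law. Thus $\psi_q(w)$ is the mean of $\psi_q$ at a fresh descendant of $w$. Given $(T',v_j)$, the true increments after depth $j$ are IID Gaussian, so
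\begin{align}\label{eq:change}
\E[\bm1_\cE\,g_{q_n}]=\E_0\sum_o\Psi_{q_n}(o),\qquad
\Psi_q(o)=\frac1{m_j}\sum_{v\in D(o)}\psi_q(v).
\end{align}

We claim that, if $w$ has depth $p$ and lies at or below $o$, then
\begin{align}\label{eq:psi}
\frac{\psi_q(w)}{m_p}\le B_o:=e^{5k\delta N}\,\frac{B\,\ell_i(\bc_o)}{m_j}.
\end{align}
To see this, bound $g_q$ by $g_{q,p}$ and consider the term of \eqref{eq:g} indexed by $S$. From $\cE$, keep only the inequality for the set $\{1,\dots,p\}\cup S$. Integrating out the other $k-j$ increments turns $\ell_k$ into $\ell_j(\bc_w+\sum_{t\in S}\bxi_t)$. By the retained inequality, this is at most $B\ell_i(\bc_o)$.

It remains to average $(1+\delta-x_S)^{-N/2}$ over independent Gaussian vectors $(\bxi_t)_{t\in S}$, with $\be$ fixed. For empty $S$ the average is at most one. For $|S|=c\ge1$, the variable $x_S$ has the $\mathrm{Beta}(c/2,(N-c)/2)$ law. Writing $\mathrm B$ for the beta function,
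\[
\E(1+\delta-x_S)^{-N/2}\le\delta^{-(c+1)/2}\,\E(1-x_S)^{-(N-c-1)/2}
=\delta^{-(c+1)/2}\,\frac{\mathrm B(c/2,1/2)}{\mathrm B(c/2,(N-c)/2)}=O(N^{c/2}).
\]
This proves \eqref{eq:psi} for large $N$.

\textit{Step 3: the best call.}
The call $q_n$ may depend on all of $T'$, so we bound the maximum over $q$. Condition on $\bY$ and $T_i$, and fix $q$. Expand $\Psi_q(o)^h$ as a sum over $h$-tuples of nodes in $D(o)$. Fix the first $h-1$ nodes of a tuple and condition on the edges leading to them. The path from $o$ to the last node leaves the union of $\{o\}$ and these paths, or ends in it, at one of at most $hk$ nodes $w$. For a given $w$ of depth $p$, there are at most $m_j/m_p$ choices of the last node, and each has conditional mean $\psi_q(w)$. By \eqref{eq:psi}, the normalized sum over the last node contributes a factor of at most $hkB_o$.

By induction, the $H$-th conditional moment of $\Psi_q(o)$ is at most $(HkB_o)^H$. There are at most $2^H$ denoiser calls, so
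\[
\E_0\big[\max_q\Psi_q(o)\mid\bY,T_i\big]\le\big(2^H(HkB_o)^H\big)^{1/H}=2HkB_o .
\]
Together with \eqref{eq:change}, this gives $\E[\bm1_\cE\,g_{q_n}]\le2Hk\,e^{5k\delta N}Bm_i/m_j$.

Finally, $Bm_i/m_j=e^{-N(V_j-V_i-\delta)+O(1)}$ and $H=e^{o(N)}$. So \eqref{eq:couple} is at most
\[
o(1)+\exp\big(N[\,b-(V_j-V_i)+(5k+1)\delta\,]+o(N)\big),
\]
which tends to zero for small $\delta$.
\end{proof}

\subsection{Proof of the theorems}\label{sec:finish}

We first prove each assertion with $N\to\infty$ followed by $k\to\infty$. We choose $k_N$ at the end.

\textit{Upper bound in Theorem~\ref{thm:main}.}
Let $\hat u\in(0,\bar u]$ satisfy $\Delta(\hat u)\le b$, and let $(\hat u,\hat d)$ be a prior pair. We claim that
\begin{align}\label{eq:climb}
V(d)-V(d')\le b\qquad\text{whenever }\hat d\le d<d'\le1 .
\end{align}
For $u<\hat u$,
\[
I^*(u)-I^*(\hat u)\le\gamma(u/\hat d)-\gamma(\hat u/\hat d)\le\gamma(u/d)-\gamma(\hat u/d).
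\]
So the supremum for $R(d)$ in \eqref{eq:dual} may be restricted to $[\hat u,1]$, and there is a prior pair $(u,d)$ with $u\ge\hat u$. Take a channel pair $(u',d')$ with $u'\le\bar u$. If $V(d)>V(d')$, then Lemma~\ref{lem:pairs}(iv) gives $u<u'$. Part (iii) then gives $V(d)-V(d')\le\cF(u)-\cF(u')\le\Delta(\hat u)$. This proves \eqref{eq:climb}.

Let $l$ be the first minimizer of $V_t$ among the indices with $d_t\ge\hat d$. As $k\to\infty$, the increments $R_t-R_{t-1}$ in this range tend to zero uniformly, and $\limsup_kV_l\le V(\hat d)\le\cF(\hat u)$. Proposition~\ref{prop:upper} and continuity of $\cF$ give, for each $\eps>0$,
\[
\limsup_k\limsup_N\mse_{N,k}(b+\eps)\le\max\{u\in[0,\bar u]:\cF(u)\le\cF(\hat u)\}.
\]
If $u_b^+>0$, take $\hat u=u_b^+$, and the right side equals $u_b^+$. If $u_b^+=0$, let $\hat u\downarrow0$, and the right side tends to zero.

\textit{Theorem~\ref{thm:info}.}
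Apply Lemma~\ref{lem:info} with $j=k-1$ to the channel with constant output. This gives
\[
\E I_T(s)\to I^{(k)}(s):=\min_{t<k}\big(R_t+\tfrac12\log(1+sd_t)\big).
\]
For each tree, revealing $v_t$ and using the Gaussian capacity bound gives $I_T(s)\le\frac1N\log m_t+\frac12\log(1+sD_t)$, where $D_t=\frac1N\E[\|\bX-\bC_t\|^2\mid T]$. Since $D_t\to d_t$ in $L^1$, the positive part of $I_T(s)-I^{(k)}(s)$ tends to zero in mean. The means converge, so the negative part does too. By Lemma~\ref{lem:pairs}(i), $I^{(k)}(s)\to I(s)$ as $k\to\infty$.

For the actual channel, Lemma~\ref{lem:info} and Lemma~\ref{lem:pairs}(iii) show that the normalized mutual information tends to $\inf V=\min\cF$.

Next, given $d$ and $s$, put $u=2L'_+(r(d)+s)\in(0,\bar u]$. By \eqref{eq:identities}, $K_s(d)=\Phi(u)+\gamma(u/d)+su/2$, and so $R(d)+K_s(d)\ge\cF(u)+su/2$. Let $u(s)$ minimize $\cF(u)+su/2$ on $[0,\bar u]$. Then \eqref{eq:mmse} gives
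\[
\liminf_k\liminf_N\tfrac1N\mmse(\bX\mid\bY,T)\ge\frac2s\Big[\cF(u(s))+\frac{s\,u(s)}2-\min\cF\Big]\ge u(s).
\]
As $s\downarrow0$, every limit point of $u(s)$ minimizes $\cF$. So the left side is at least $u^-$.

For the upper bound on the MMSE, take $b=I^*(u^+)+K(1)$, which is finite. On $[u^+,\bar u]$ we have $0\le\cF\le b$. Hence $u_b^+=u^+$, and the upper bound already proved applies.

\textit{Lower bound in Theorem~\ref{thm:main}.}
If $a_b=0$, then $u_b^-=u^-$, and the MMSE bound suffices. Suppose that $a_b>0$. We have $\Delta(a_b)\le b$, while $\Delta>b$ to the left of $a_b$. So there are points $a\in(0,a_b)$, arbitrarily close to $a_b$, with
\[
\cF(a)>b+\cF(\hat u),\qquad\text{where $\hat u>a$ minimizes $\cF$ on }[a,\bar u].
\]
Let $(\hat u,\hat d)$ be a prior pair and $(a,d')$ a channel pair. Lemma~\ref{lem:pairs}(iv) gives $d'<\hat d$. By part (iii), $V(d')-V(\hat d)>b+\eps$ for some $\eps>0$.

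Let $j$ and $i$ be the largest indices with $d_j\ge d'$ and $d_i\ge\hat d$. For large $k$ we have $i<j$ and $V_j-V_i>b+\eps$. Proposition~\ref{prop:lower} and \eqref{eq:mmse} give, for each $s>0$,
\begin{align*}
\liminf_k\liminf_N\mse_{N,k}(b+\eps)
\ge\frac2s\Big[\min_{[d',1]}(R+K_s)-\min_{[d',1]}V\Big]
\ge2L'_+\big(r(d(s))+s\big).
\end{align*}
Here $d(s)$ attains the first minimum. The last step evaluates $V$ at $d(s)$ and uses concavity of $L$.

Let $s\downarrow0$ along a sequence for which $d(s)\to d_*$ and the right side converges to some $u$. Then $u\le\bar u$, and $u/2$ is a supergradient of $L$ at $r(d_*)$. So $(u,d_*)$ is a channel pair. Since $K_s\to K$ uniformly, $d_*$ minimizes $V$ on $[d',1]$. In particular $V(d_*)\le V(\hat d)<V(d')$, so $d_*>d'$. Lemma~\ref{lem:pairs}(ii) and (iii) now give
\[
u\ge a,\qquad \cF(u)\le V(d_*)\le V(\hat d)\le\cF(\hat u).
\]
Thus the lower bound $u$ is a minimizer of $\cF$ on $[a,\bar u]$. As $a\uparrow a_b$, every limit point of these minimizers minimizes $\cF$ on $[a_b,\bar u]$, and is therefore at least $u_b^-$.

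\textit{Choice of $k_N$.}
Consider countably many arrays $x_{N,k}$, each bounded in $N$ for fixed $k$. A diagonal argument gives a sequence $k_N\to\infty$ such that, for each array, all limit points of $x_{N,k_N}$ lie between $\liminf_k\liminf_Nx_{N,k}$ and $\limsup_k\limsup_Nx_{N,k}$. Apply this to the normalized mutual information and MMSE, to $\mse_{N,k}(b)$ and its generator-only version for rational $b$, and to $\E|I_T(s)-I(s)|$ for rational $s$. Monotonicity in $b$ and $s$, together with continuity of $I$, extends the conclusions to all real values. \qed

\section{Conclusion}

Every prior transform is realized by a random prior for which, on a channel satisfying Assumption~\ref{as:channel}, the potential determines the query cost of inference as well as its statistical limits. For these priors a local minimum is an obstacle to every algorithm in our oracle model, and the barrier height is the exact exponent for overcoming it. A better guarantee must use more about the prior than its Gaussian noise transform, or a stronger form of access to it.

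Two questions remain. Our matching algorithm uses the generator, and we have not shown that denoiser calls alone attain the same exponent. We have also hidden only one component of the network. With several hidden layers the potential has several variables, and one may ask whether the cost is then given by its lowest mountain pass.

\end{document}
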